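\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}

\noindent\textbf{UDC} 519.85

\begin{center}
\textbf{\large The oracle complexity, up to logarithms, of minimizing\\ a superposition of convex functions of few variables}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We minimize, over a known convex compact set, a superposition of a known outer function and $m$ unknown convex inner functions. The outer function is convex, monotone and Lipschitz in the maximum norm. Each inner function depends on $d$ bounded affine forms and has H\"older smoothness of order $s\ge1$. One oracle call evaluates every inner function and its subgradient at a separately chosen point; other computations are not counted. For fixed $d\ge2$ and $s$, the number of calls needed for accuracy $\varepsilon$, in the worst case over $m$ and the dimension, is shown to be $\varepsilon^{-(d-1)/((d+1)s)}$ up to a factor $O(\ln^3(1/\varepsilon))$. Thus for smooth inner functions of two variables the optimal rate is $N^{-6}$ up to logarithms, while the fast gradient method guarantees $N^{-2}$. Our method is deterministic. The lower bound holds for randomized methods that receive derivatives of all orders, with $m$ polynomial in $1/\varepsilon$.
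\end{abstract}

\textbf{Keywords:} model of a function, structural optimization, superposition, decomposition, oracle complexity, lower bounds.

\section{Introduction}

Structural optimization puts the known part of a problem into the auxiliary problem and approximates only the rest. Gasnikov and Tyurin \cite{GT} expressed this principle through the $(\delta,L)$-model of a function, which extends the inexact oracle of \cite{DGN}. One of their broadest examples is a superposition of a known monotone convex function and unknown smooth convex functions \cite[Section~4.7]{GT}; see also \cite{NN,Lan}. There the inner functions are linearized, and the fast gradient method converges as $N^{-2}$. The appendix of \cite{GT} touches the opposite extreme: a problem that splits into independent one-dimensional problems is solved by bisection. Between the two lie problems in which each unknown function has few variables, but the functions are numerous and are coupled in an arbitrary known way. We ask how fast the best possible model allows one to solve such problems.

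We answer this question for
\begin{equation}\label{problem}
F(x)=f\bigl(x,\varphi_1(A_1x),\dots,\varphi_m(A_mx)\bigr)\to\min_{x\in Q},
\end{equation}
where only the convex functions $\varphi_i:\R^d\to\R$ are unknown. They have smoothness of order $s$, so that $s=1$ means Lipschitz functions and $s=2$ means Lipschitz gradients. The exact assumptions are listed in Section~\ref{sec:method}. As is usual in decomposition methods, one call sends each $\varphi_i$ its own point, and we count only calls. For fixed $d\ge2$ and $s\ge1$, the worst-case number of calls over all $m$, $Q$, $f$ and $A_i$ satisfies, for small $\varepsilon$,
\begin{equation}\label{main}
c\,\varepsilon^{-\alpha}\le N(\varepsilon)\le C\,\varepsilon^{-\alpha}\ln^3(1/\varepsilon),
\qquad \alpha=\frac{d-1}{(d+1)s}.
\end{equation}
The constants depend only on $d$ and $s$.

The earlier approaches known to us give either larger exponents or bounds that grow with the size of the problem. The estimates for accelerated methods contain a prox-radius of $Q$, which may grow with the dimension. Conditional gradient and contracting-point schemes avoid this radius, and with Taylor models of order $s-1$ they take $O(\varepsilon^{-1/(s-1)})$ steps \cite{GT,DN1,DN2}. Tabulating the inner functions takes about $\varepsilon^{-d/s}$ calls, or about $\varepsilon^{-d/2}$ if convexity is used \cite{Dud,BI}. The exponent $\alpha$ is smaller than all three of these exponents. Sums of univariate functions under coupling constraints were studied in \cite{Mey,HS,Chu}. The closest work on multivariate terms is that of Dong et al.\ \cite{Dong}. They minimize sums with $O(md\ln(md/\varepsilon))$ single evaluations, and they discuss interior-point methods that take about $\sqrt m$ rounds. These bounds are preferable when $m$ is small. The lower bounds for parallel and finite-sum optimization in \cite{Nem,DG,WS} hide directions in a space of large dimension, which a function of $d$ variables cannot do.

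Our method weakens both inequalities in the definition of a model. The lower inequality is required only after a contraction towards the current point. This reduces approximation in dimension $d$ to approximation in dimension $d-1$, where we use the construction of Dudley \cite{Dud} and Bronshtein and Ivanov \cite{BI}. The upper inequality is required only on average over a sequence of models. To obtain it we combine continuous exponential weights \cite{HAK}, the notion of width \cite{AHK}, probing along the axes of a local ellipsoid \cite{AHR}, and cuts near the centroid of a log-concave measure, which are also used in \cite{Dong}. The lower bound encodes pointer chasing \cite{NW} as a convex problem. It uses secret sharing by random linear codes \cite{CCG} and local smoothing \cite{GN,AH}.

Section~\ref{sec:method} defines the new model and the method. Section~\ref{sec:model} constructs the model and proves the upper bound in \eqref{main}. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:cons} gives consequences and shows that the separate choice of query points cannot be dispensed with. Four standard tools, denoted (A1)--(A4), are collected in the Appendix.

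\section{Method with an oracle producing a $(\delta,K)$-model}\label{sec:method}

Fix an integer $d\ge1$ and a real $s\ge1$, both known to the method. The norm $\norm{\cdot}$ is Euclidean, and $B$ is the unit ball of $\R^d$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on $d$ and $s$. In problem \eqref{problem} we assume the following.
\begin{enumerate}
\item The set $Q\subset\R^n$ is convex and compact. The maps $A_i:\R^n\to\R^d$ are affine, and $A_i(Q)\subset\frac12B$.
\item The function $f(x,u)$ is continuous and jointly convex on $Q\times\R^m$. It is nondecreasing in each $u_i$, and $f(x,u+\tau\mathbf 1)\le f(x,u)+\tau$ for $\tau\ge0$.
\item Each $\varphi_i$ is convex on $\R^d$ and $1$-Lipschitz on $2B$. If $s>1$, it has $r=\lceil s\rceil-1$ derivatives on $2B$, and there
$\norm{\nabla^r\varphi_i(t)-\nabla^r\varphi_i(t')}\le\norm{t-t'}^{s-r}$ in the operator norm.
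\end{enumerate}
The data $Q$, $f$, $A_i$ are known, and computations with them are free. An \emph{oracle call} takes points $t_1,\dots,t_m\in\R^d$. For every $i$ it returns $\varphi_i(t_i)$ and a subgradient of $\varphi_i$ at $t_i$. We write $F_*=\min_QF$, and call $x\in Q$ an $\varepsilon$-solution if $F(x)\le F_*+\varepsilon$.

\begin{definition}\label{def:model}
A \emph{$(\delta,K)$-model} of $F$ at $x\in Q$ is a procedure with $K$ steps. At step $k$ it outputs a convex function $F_k$ on $Q$ and then receives an arbitrary point $y_k\in Q$. With $\bar y=\frac1K\sum_ky_k$, it must ensure that
\begin{gather}
F_k\Bigl(\frac{x+y}2\Bigr)\le\frac{F(x)+F(y)}2\qquad\text{for all } y\in Q,\ k=1,\dots,K,\label{low}\\
F\Bigl(\frac{x+\bar y}2\Bigr)\le\frac12F(x)+\frac1{2K}\sum_{k=1}^KF_k(y_k)+\delta.\label{up}
\end{gather}
\end{definition}

Every minorant of $F$ satisfies \eqref{low}; in particular, every model in the sense of \cite{GT} does. Inequality \eqref{up} replaces the quadratic upper bound. No norm or prox-function on $Q$ is involved.

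\medskip
\noindent\textbf{Algorithm.}

\noindent\textbf{Given:} an accuracy $\varepsilon\in(0,1/2)$.

\noindent\textbf{Step 0:} $x_0:=\argmin_{x\in Q}f(x,\varphi_1(0),\dots,\varphi_m(0))$ and $\Delta_0:=1$.

\noindent\textbf{Step $j+1$:} if $\Delta_j\le\varepsilon$, return $x_j$. Otherwise run a $(\Delta_j/16,K)$-model at $x_j$, taking as $y_k$ any point of $Q$ with $F_k(y_k)\le\inf_QF_k+\Delta_j/8$. Set
\[
x_{j+1}:=\frac{x_j+\bar y}2,\qquad\Delta_{j+1}:=\frac78\Delta_j .
\]

\begin{lemma}\label{lem:outer}
For all $j$ we have $F(x_j)-F_*\le\Delta_j$.
\end{lemma}
\begin{proof}
On $Q$ we have $|\varphi_i(A_ix)-\varphi_i(0)|\le1/2$. The function minimized at Step~0 therefore differs from $F$ by at most $1/2$, which proves the case $j=0$. Suppose the claim holds for $j$. Taking a minimizer of $F$ as $y$ in \eqref{low} gives $F_k(y_k)\le F_*+\Delta_j/2+\Delta_j/8$. Then \eqref{up} yields
\[
F(x_{j+1})-F_*\le\Bigl(\frac12+\frac5{16}+\frac1{16}\Bigr)\Delta_j=\Delta_{j+1}.\qedhere
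\]
\end{proof}

\section{Construction of the model}\label{sec:model}

The model is built for each inner function separately. We first treat one function in a normalized position, and then reach this position by using smoothness.

Let $Y\subset\R^d$ be a known convex compact set containing $0$, and let $P\ge2$. Let $\chi$ be a continuous convex function on $Y$, given by a first-order oracle, such that
\begin{equation}\label{normal}
0=\chi(0)\le\chi(y)\le P,\qquad \chi(y)\ge\norm y\ \text{ whenever }\norm y\ge1 .
\end{equation}
In particular, $Y\subset PB$. Fix $\xi\in(0,1)$ and put
\[
\beta=\frac{d-1}{d+1},\qquad\gamma=\xi^{2/(d+1)},\qquad\Lambda=\ln\frac P\xi .
\]
Note that $\gamma^{-(d-1)/2}=\gamma/\xi=\xi^{-\beta}$. We identify an affine function $\ell(y)=\langle g,y\rangle-b$ with the point $(g,b)\in\R^{d+1}$, and define
\[
E=\{\ell:\ \norm g\le1,\ 0\le b\le1\},\qquad E_*=\{\ell\in E:\ \ell\le\chi\text{ on }Y\}.
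\]
The convex set $E_*$ is unknown. By \eqref{normal} it contains every $\ell$ with $\norm g\le1/2$ and $1/2\le b\le1$. Hence
\begin{equation}\label{volume}
\vol E_*\ge2^{-d-1}\vol E .
\end{equation}

\begin{lemma}\label{lem:slices}
With $O(\xi^{-\beta}\Lambda^2)$ evaluations of $\chi$ one can find a convex compact set $E_0$ such that $E_*\subset E_0\subset E$ and
\[
\ell(y/2)\le\chi(y)/2+\gamma\qquad\text{for all }\ell\in E_0,\ y\in Y .
\]
\end{lemma}
\begin{proof}
Consider the nonempty slices $Y\cap\{y^{(j)}=h\}$, where $y^{(j)}$ is the $j$th coordinate and $|h|$ is a power of two in $(\gamma/(2\sqrt d),1]$. There are $O(\Lambda)$ of them. For each slice take a $\sqrt\gamma$-net of $\{c\in2B:c^{(j)}=h\}$ with $O(\gamma^{-(d-1)/2})$ points. For each point $c$ of the net, find a point $v_c$ that minimizes $\chi(y)+\frac12\norm{y-c}^2$ on the slice with accuracy $\gamma/2$. By (A1) this takes $O(\Lambda)$ evaluations. Let $E_0$ consist of the $\ell\in E$ with $\ell(v_c)\le\chi(v_c)$ for all the points $v_c$ obtained.

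Let $\ell\in E_0$ have slope $g$, and let $v\in B$ lie in one of the slices. We claim that
\begin{equation}\label{slice}
\ell(v)\le\chi(v)+\gamma .
\end{equation}
Let $g'$ be $g$ with its $j$th coordinate replaced by zero. The net contains a point $c=v+g'+e$ with $\norm e^2\le\gamma$. On the slice,
\[
\tfrac12\norm{y-c}^2=\tfrac12\norm{y-v-e}^2-\langle g,y-v\rangle+\text{const}.
\]
Comparing $v_c$ with $v$, we get $\chi(v_c)-\langle g,v_c-v\rangle\le\chi(v)+\gamma$. Since $\ell(v)=\ell(v_c)-\langle g,v_c-v\rangle$ and $\ell(v_c)\le\chi(v_c)$, inequality \eqref{slice} follows.

Now let $y\in Y$. We always have $\ell(y/2)\le\norm y/2$. By \eqref{normal} this settles the cases $\norm y\le\gamma$ and $\norm y\ge1$. In the remaining case let $y^{(j)}$ be a coordinate of largest modulus. Choose a signed power of two $h$ with $\theta=y^{(j)}/(2h)\in[1/2,1)$. The point $v=y/(2\theta)$ lies in $B$ and in one of the slices. Using $\ell(0)\le0$, then \eqref{slice}, and then convexity with $\chi(0)=0$, we obtain
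\[
\ell(y/2)=\ell(\theta v)\le\theta\ell(v)\le\theta\chi(v)+\gamma\le\chi(y)/2+\gamma.\qedhere
\]
\end{proof}

The next lemma is the main step. It reduces the error from $\gamma$ to $O(\xi)$ at a cost that is linear in $\gamma/\xi$.

\begin{lemma}\label{lem:weights}
There is a procedure with $K=O(\xi^{-\beta}\Lambda)$ steps, where $K$ depends only on $d$, $P$, $\xi$, with the following properties. At step $k$ it outputs a convex function $\psi_k:\R^d\to\R$ and receives an arbitrary $y_k\in Y$. It makes $O(\xi^{-\beta}\Lambda^2)$ evaluations of $\chi$ in total, and it ensures that
\begin{gather}
\psi_k(y/2)\le\chi(y)/2\qquad\text{for all }y\in Y,\label{plow}\\
\ell(\bar y)\le\frac1K\sum_{k=1}^K\psi_k(y_k)+3\xi\qquad\text{for all }\ell\in E_* .\label{pup}
\end{gather}
\end{lemma}
\begin{proof}
Start with the set $E_0$ of Lemma~\ref{lem:slices}, and put $a=36(d+1)+1$ and $\eta=1/(6a\gamma)$. We shall construct convex compact sets $E_0\supset E_1\supset\dots\supset E_K\supset E_*$. Write
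\[
X_k(\ell)=\ell(y_k)-\psi_k(y_k)-\xi,\qquad
W_k=\int_{E_k}\exp\Bigl(\eta\sum_{j\le k}X_j(\ell)\Bigr)\,d\ell .
\]
Each $X_k$ is a nonconstant affine function of $\ell$.

\emph{Step $k$ of the procedure.} Consider the log-concave probability measure on $E_{k-1}$ with density proportional to $\exp(\eta\sum_{j<k}X_j)$. Let $\bar\ell$ be its mean and $\Sigma$ its covariance matrix. The \emph{test functions} are
\[
\bar\ell\pm\tfrac16\Sigma^{1/2}e_j,\qquad j=1,\dots,d+1 .
\]
For each test function $\ell$, find a point $v_\ell$ that minimizes $\chi-\ell$ on $Y$ with accuracy $\xi$. By (A1) this takes $O(\Lambda)$ evaluations. There are two cases.
\begin{enumerate}
\item[(a)] Some test function has $\ell(v_\ell)>\chi(v_\ell)$. Put $C_k=\emptyset$ and $E_k=\{\ell'\in E_{k-1}:\ell'(v_\ell)\le\chi(v_\ell)\}$.
\item[(b)] Otherwise every test function satisfies $\ell\le\chi+\xi$ on $Y$. Let $C_k$ be the set of test functions, and put $E_k=E_{k-1}$.
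\end{enumerate}
In both cases output
\[
\psi_k(y)=\max\Bigl\{\max_{\ell\in E_0}\ell(y)-\gamma,\ \max_{\ell\in C_k}\ell(y)-\xi\Bigr\}.
\]
Property \eqref{plow} follows from Lemma~\ref{lem:slices} and from $\chi(y/2)\le\chi(y)/2$. Whatever $y_k$ is, we have $X_k\le\gamma$ on $E_0$ and $X_k\le0$ on $C_k$.

\emph{The inequality $W_k\le W_{k-1}$.} In case (a), the linear functional $\ell'\mapsto\ell'(v_\ell)$ exceeds its mean at the test function by at most one sixth of its standard deviation. By (A2), the removed part of $E_{k-1}$ has measure at least $1/e-1/6>1/5$. Thus $W_k\le\frac45e^{\eta\gamma}W_{k-1}\le W_{k-1}$.

In case (b) we have $W_k/W_{k-1}=\E e^{\eta X_k}$. Put $\mu=-\E X_k$. Since $X_k\le0$ at all test functions, every coordinate of $\Sigma^{1/2}\nabla X_k$ is at most $6\mu$ in modulus. Hence $\mu\ge0$ and $\E X_k^2\le a\mu^2$. If $\eta\mu\le1/a$, the inequality $e^z\le1+z+z^2$ for $z\le1$ gives
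\[
\E e^{\eta X_k}\le1-\eta\mu+a\eta^2\mu^2\le1 .
\]
If $\eta\mu>1/a$, then by (A2) we have $\eta X_k\le-1/a$ with probability at least $1/e$. Therefore
\[
\E e^{\eta X_k}\le e^{\eta\gamma}\Bigl(1-\frac{1-e^{-1/a}}e\Bigr)\le e^{1/(6a)}\Bigl(1-\frac1{6a}\Bigr)\le1 .
\]

\emph{Proof of \eqref{pup}.} Fix $\ell\in E_*$. Put $\tau=\xi/(2P+1)$ and $\bar u=\frac1K\sum_k\psi_k(y_k)$. The set $\ell+\tau(E_*-\ell)$ lies in $E_*\subset E_K$, and each of its elements $\ell'$ satisfies $\ell'(\bar y)\ge\ell(\bar y)-\xi$. Consequently
\[
\vol E\ge W_0\ge W_K\ge\tau^{d+1}\vol(E_*)\exp\bigl(\eta K(\ell(\bar y)-\bar u-2\xi)\bigr).
\]
By \eqref{volume}, inequality \eqref{pup} holds for $K=\lceil(d+1)\ln(2/\tau)/(\eta\xi)\rceil=O(\xi^{-\beta}\Lambda)$.
\end{proof}

We now return to an inner function $\varphi$. Fix $t\in\frac12B$, a subgradient $g_0$ of $\varphi$ at $t$, and $\Delta\in(0,1]$. For $w\in B$ put
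\[
D(w)=\varphi(t+w)-\varphi(t)-\langle g_0,w\rangle .
\]
This function is convex, nonnegative and $2$-Lipschitz, and $D(0)=0$. For $\sigma\ge\Delta/4$ let
\[
S_\sigma=\{w\in B:\ D(w)\le\sigma,\ D(-w)\le\sigma\}.
\]
This is a symmetric convex body containing $\frac\Delta8B$. Denote by $|\cdot|_\sigma$ the norm with unit ball $S_\sigma$. Smoothness is used only in the following lemma.

\begin{lemma}\label{lem:smooth}
There is a constant $C_1=C_1(d,s)>1$ such that, with $R=C_1\Delta^{-1/s}$,
\[
D(w)\ge4d\sigma|w|_\sigma\qquad\text{for all }w\in B\text{ with }|w|_\sigma\ge R .
\]
\end{lemma}
\begin{proof}
Consider polynomials $T$ of degree less than $s$ without constant and linear terms. By the equivalence of norms there is $C_0\ge1$ such that each of them satisfies $|T(\tau)|\le C_0\tau^2\max_{[0,1]}|T|$ for $|\tau|\le1$. Put $C_1=32dC_0$, $\theta=\Delta^{1/s}$ and $h(\tau)=D(\tau\theta w)$.

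Assumption~3 gives such a polynomial with $|h(\tau)-T(\tau)|\le2\Delta|\tau|^s$ on $[-1,1]$. For $s>1$ it is the Taylor polynomial of $h$ at zero, and for $s=1$ it is $T=0$. By convexity $0\le h\le\theta D(w)$ on $[0,1]$. Hence, for $|\tau|\le1$,
\[
h(\tau)\le C_0\tau^2\bigl(\theta D(w)+2\Delta\bigr)+2\Delta|\tau|^s\le C_0\tau^2\theta D(w)+4C_0\Delta|\tau| .
\]
Let $\rho=|w|_\sigma\ge R$. The point $w/\rho$ lies on the boundary of $S_\sigma$ and in the interior of $B$. Thus $h(\tau)=\sigma$ for one of the values $\tau=\pm1/(\rho\theta)$. Here $|\tau|\le1/C_1$, so $4C_0\Delta|\tau|\le\Delta/8\le\sigma/2$. It follows that
\[
D(w)\ge\frac{\sigma\rho^2\theta}{2C_0}\ge\frac{C_1}{2C_0}\sigma\rho\ge4d\sigma\rho .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upper}
Let assumptions 1--3 hold, and put $\alpha=\frac{d-1}{(d+1)s}$. For every $x\in Q$ and $\Delta\in(0,1]$, a $(\Delta/16,K)$-model at $x$ with $K=O(\Delta^{-\alpha}\ln(2/\Delta))$ can be run with $O(\Delta^{-\alpha}\ln^3(2/\Delta))$ oracle calls. For $d\ge2$ the resulting deterministic algorithm finds an $\varepsilon$-solution with
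\[
O\bigl(\varepsilon^{-\alpha}\ln^3(1/\varepsilon)\bigr)
\]
calls. For $d=1$ it makes $O(\ln^4(1/\varepsilon))$ calls.
\end{theorem}
\begin{proof}
Fix $i$, and use the notation above with $\varphi=\varphi_i$ and $t=A_ix$. Let $\sigma$ run through $\Delta/4,\Delta/2,\Delta,\dots$ up to the first value that is at least $1$. For each $\sigma$, use (A3) to find an invertible matrix $T_\sigma$ with
$\frac1{2d}T_\sigma B\subset S_\sigma\subset T_\sigma B$. Put
\[
Y_\sigma=\frac1RT_\sigma^{-1}B,\qquad\chi_\sigma(y)=\frac{D(RT_\sigma y)}{4d\sigma R}.
\]
Since $|RT_\sigma y|_\sigma\ge R\norm y$, Lemma~\ref{lem:smooth} shows that $\chi_\sigma$ satisfies \eqref{normal} on $Y_\sigma$ with $P=2/\Delta$. For each $\sigma$ run the procedure of Lemma~\ref{lem:weights} with $\xi=1/(24dR)$, and denote its outputs by $\psi_{\sigma,k}$. All copies have the same $K$. Define
\[
\Psi_k(w)=\max_\sigma\,4d\sigma R\,\psi_{\sigma,k}\bigl(T_\sigma^{-1}w/R\bigr),\qquad
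\varphi_{i,k}(t+w)=\varphi(t)+\langle g_0,w\rangle+\Psi_k(w).
\]
At step $k$ the model outputs the convex function
\[
F_k(y)=f\bigl(y,\varphi_{1,k}(A_1y),\dots,\varphi_{m,k}(A_my)\bigr).
\]
On receiving $y_k$, it sets $w_k=A_iy_k-t\in B$ and passes $T_\sigma^{-1}w_k/R$ to the copy with index $\sigma$.

By \eqref{plow} we have $\Psi_k(w/2)\le D(w)/2$ on $B$. Equivalently,
$\varphi_{i,k}(t+w/2)\le\frac12\varphi_i(t)+\frac12\varphi_i(t+w)$. Since $f$ is monotone and convex, \eqref{low} follows.

To prove \eqref{up}, put $\bar w=\frac1K\sum_kw_k$ and $\bar u=\frac1K\sum_k\Psi_k(w_k)$. Let $\ell(w)=\langle g,w\rangle-b$ be an affine minorant of $D$ that is exact at $\bar w/2$. Then $0\le b\le\langle g,\bar w/2\rangle\le1$. Choose the smallest $\sigma$ in our list with $\sigma\ge b$. On $S_\sigma$ we have $\langle g,w\rangle\le D(w)+b\le2\sigma$, so $\norm{T_\sigma^\top g}\le4d\sigma$. Hence the function $y\mapsto\ell(RT_\sigma y)/(4d\sigma R)$ belongs to the set $E_*$ of $\chi_\sigma$. Now \eqref{pup} gives
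\[
\ell(\bar w)\le\bar u+12d\sigma R\xi=\bar u+\sigma/2 .
\]
By the choice of $\sigma$, either $\sigma=\Delta/4$ or $\sigma/2<b$. In both cases
\[
D(\bar w/2)=\frac{\ell(\bar w)-b}2\le\frac{\bar u}2+\frac\Delta{16}.
\]
Restoring the affine part, we obtain for every $i$
\[
\varphi_i\Bigl(A_i\frac{x+\bar y}2\Bigr)\le\frac12\varphi_i(A_ix)+\frac1{2K}\sum_{k=1}^K\varphi_{i,k}(A_iy_k)+\frac\Delta{16}.
\]
Assumption~2 now yields \eqref{up}.

It remains to count the calls. We have $\xi\asymp\Delta^{1/s}$ and $\Lambda=O(\ln(2/\Delta))$. For each $i$ there are $O(\ln(2/\Delta))$ copies. Each copy, including the computation of $T_\sigma$, makes $O(\Delta^{-\alpha}\ln^2(2/\Delta))$ evaluations. Different indices $i$ interact only through the points $y_k$, and the bounds on the number of evaluations before each output are the same for all $i$. Thus one oracle call serves all $i$ at once, which proves the first claim. The others follow from Lemma~\ref{lem:outer} by summing over $\Delta_j=(7/8)^j>\varepsilon$.
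\end{proof}

\section{Lower bound}\label{sec:lower}

In this section $d\ge2$, and the oracle may return derivatives of all orders. The hard problem hides a path. Each step of the path is written in small perturbations of many inner functions, and the earlier steps tell where to look for them.

Let $k$ be a sufficiently large power of two. Put
\[
N=\Bigl\lfloor\frac{k^{d-1}}{64\cdot3^{d-1}}\Bigr\rfloor,\qquad H=8N,\qquad\tau=\frac1{2^{12}H},
\]
and let $q$ be the smallest power of two with $q\ge2^{11}dHk^2$. Thus $H\asymp k^{d-1}$ and $q\asymp k^{d+1}$.

\subsection{\it One inner function}

Call the elements of $I=\{1,\dots,k\}^{d-1}$ \emph{labels}, and put $\bar I=\{0,\dots,k+1\}^{d-1}$. Take signs $c_\lambda=\pm1$ for $\lambda\in I$, and set $c_\lambda=1$ for $\lambda\in\bar I\setminus I$. For $(p,z)\in\R\times\R^{d-1}$ define
\begin{gather*}
\ell^0_\lambda(p,z)=2\langle\lambda,z\rangle-\norm\lambda^2p,\qquad
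\ell_\lambda(p,z)=\ell^0_\lambda(p,z)-\frac{c_\lambda}4(z_1-\lambda_1p)+\frac p{16},\\
h_c=\max_{\lambda\in\bar I}\,\max\{\ell_\lambda,\ \ell^0_\lambda+\tau\}.
\end{gather*}
To a label $\lambda'$ and a sign $c'$ we assign the triple
\begin{equation}\label{triple}
(p,z,y)=\bigl(1,\ \lambda'+c'e_1/4,\ \norm{\lambda'}^2+c'\lambda_1'/2\bigr).
\end{equation}
Direct substitution shows that at this triple
\begin{equation}\label{subst}
\ell_\lambda-y=-\norm{\lambda-\lambda'}^2+\Bigl(\frac{c'}2+\frac{c_\lambda}4\Bigr)(\lambda_1-\lambda_1')+\frac{1-c_\lambda c'}{16}.
\end{equation}
For $\lambda=\lambda'$ the right side is $0$ if $c'=c_\lambda$, and $1/8$ otherwise. For $\lambda\ne\lambda'$ it is negative. For all $\lambda\in I$ it is at least $-2dk^2$. Similarly, $\ell_\lambda^0-y=-\norm{\lambda-\lambda'}^2+c'(\lambda_1-\lambda_1')/2\le0$, with equality at $\lambda=\lambda'$. So $h_c-y=\tau$ at the triple \eqref{triple} when $c'=c_{\lambda'}$. The same holds at the zero triple.

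In the variables $\zeta=(p,z/k)$, the function $h_c$ is convex and $G$-Lipschitz for some $G\asymp k^2$ that does not depend on the signs. We may take $G>12k$. Put $\rho=\tau/G$. Fix a smooth even probability density supported in $B$, rescale it to $\rho B$, and let $\tilde h_c$ be its convolution with $h_c$ in the variables $\zeta$. Then $\tilde h_c$ is convex, and
\[
h_c\le\tilde h_c\le h_c+\tau,\qquad\norm{\nabla^j\tilde h_c}=O(G\rho^{1-j})\quad(1\le j\le\lceil s\rceil).
\]
For $s>1$, the bounds for $j=r$ and $j=r+1$ show that $\nabla^r\tilde h_c$ is H\"older of order $s-r$ with constant $O(G\rho^{1-s})$. Hence, for a suitable $\kappa\asymp\rho^{s-1}/G$, the function
\[
\varphi_c(t)=\kappa\,\tilde h_c(4\sqrt d\,t)
\]
satisfies assumption~3.

\begin{lemma}\label{lem:local}
For every $t\in\R^d$ there is a set of at most $3^{d-1}$ labels, depending only on $t$, whose signs determine $\varphi_c$ in a neighborhood of $t$.
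\end{lemma}
\begin{proof}
Suppose that $\lambda\in I$ and $\ell_\lambda(p,z)=h_c(p,z)$. Put $w=z-p\lambda$. Take the neighbor $\lambda'=\lambda\pm e_1$ in the direction of the sign of $w_1$, or either neighbor if $w_1=0$. If $|w_1|>p$, then
\[
\ell_{\lambda'}-\ell_\lambda\ge2|w_1|-p-\tfrac14(|w_1|-p)-\tfrac14|w_1|=\tfrac34(2|w_1|-p)>0,
\]
which is impossible. So $|w_1|\le p$. For $i\ge2$, comparison with $\lambda\pm e_i$ gives $2|w_i|-p-|w_1|/2\le0$, and hence $|w_i|\le p$. Finally, $\tau\le\ell_\lambda-\ell_\lambda^0\le p$. Thus, whatever the signs are, $\ell_\lambda$ can attain the maximum only in the set
\[
Z_\lambda=\{(p,z):\ p\ge\tau,\ \norm{z-p\lambda}_\infty\le p\}.
\]
Near $t$, the function $\varphi_c$ is determined by $h_c$ on a ball of radius $2\rho$ in the variables $\zeta$. Only the signs of those $\lambda$ for which $Z_\lambda$ meets this ball are relevant. If $(p,z)\in Z_\lambda$ and $(p',z')\in Z_{\lambda'}$ both lie in the ball, then
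\[
p\norm{\lambda-\lambda'}_\infty\le p+p'+\norm{z-z'}_\infty+k|p-p'|\le2p+12k\rho<3p .
\]
So any two relevant labels differ by at most $2$ in each coordinate.
\end{proof}

\subsection{\it The coupling}

The inner functions are indexed by \emph{blocks} $(j,b)$, where $j\in\{1,\dots,H\}$ is a level and $b=(b_1,b_2)$ is a point of the plane $\F_q^2$. Thus $m=Hq^2$. Identify $I$ with a subset of $\F_q$. Let $V$ be the set of lines in $\F_q^2$ whose slope belongs to $I$; the slope is the label of the line. The number $|V|=k^{d-1}q$ is a power of two, so we may identify $V$ with a binary vector space.

A \emph{message} is a vector $\omega\in\F_2^{q/2}$. For large $k$ we have $H\log_2|V|\le q/4$. We can therefore read $H$ elements $\omega(1),\dots,\omega(H)\in V$ from disjoint parts of the first $q/4$ bits of $\omega$. Let $M$ be the matrix from (A4). We regard $M\omega$ as a vector of signs indexed by $\F_q$.

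A \emph{path} is any sequence of messages $(\omega_1,\dots,\omega_H)$. Its line at level $j$ is
\begin{equation}\label{lines}
v_j=\sum_{i<j}\omega_i(j)\in V .
\end{equation}
To a path we assign a point of $\R^{(d+1)m}$, which consists of one triple $(p,z,y)$ for each block. In a block $(j,b)$ with $b\in v_j$, this is the triple \eqref{triple} with the label of $v_j$ and the sign $(M\omega_j)_{b_1}$. In all other blocks it is zero. Let $Q$ be the convex hull of these points, and put
\[
A_ix=\frac{(p_i,z_i/k)}{4\sqrt d},\qquad f(x,u)=\max_i\,(u_i-\kappa y_i).
\]
These data are known, and they satisfy assumptions 1 and 2.

The unknown data are independent uniformly random messages $\omega_{j,v}$, one for each level $j$ and line $v\in V$. The inner function of the block $(j,b)$ is $\varphi_c$ with $c_\lambda=(M\omega_{j,v})_{b_1}$, where $v$ is the line of slope $\lambda$ through $b$. The \emph{true path} is defined recursively by $\omega_j^*=\omega_{j,v_j^*}$, where $v_j^*$ is given by \eqref{lines}.

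\begin{lemma}\label{lem:sound}
Let $x$ be a $\kappa\tau$-solution. In every representation of $x$ as a convex combination of the points assigned to paths, the true path has weight greater than $1/2$.
\end{lemma}
\begin{proof}
At the point of the true path we have $h_c-y=\tau$ in every block. Hence $F_*\le2\kappa\tau$ and $F(x)\le3\kappa\tau$. It follows that at $x$ we have $\ell_\lambda-y\le3\tau$ for all blocks and labels.

Fix a level $j$, and let $\lambda$ be the label of $v_j^*$. Let $L_j$ be the average of the linear functionals $\ell_\lambda-y$ over the $q$ blocks $(j,b)$ with $b\in v_j^*$. Then $L_j(x)\le3\tau$. We evaluate $L_j$ at the point of a path by \eqref{subst}.
\begin{itemize}
\item If $v_j=v_j^*$, then $L_j\ge0$. If moreover $\omega_j\ne\omega_j^*$, then $L_j\ge\frac18\cdot\frac1{32}$ by (A4).
\item If $v_j\ne v_j^*$, the two lines have at most one common point, so $L_j\ge-2dk^2/q$.
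\end{itemize}
Let $\pi_j$ be the weight of the paths whose first wrong message is the $j$th one. These paths have $v_j=v_j^*$. Therefore $\pi_j/256-2dk^2/q\le3\tau$. Summing over $j$ gives
\[
\sum_j\pi_j\le256H\Bigl(3\tau+\frac{2dk^2}q\Bigr)\le\frac3{16}+\frac14<\frac12 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:lower}
Let $d\ge2$ and $s\ge1$. There is $c=c(d,s)>0$ such that for every sufficiently small $\varepsilon$ there are data $Q$, $f$, $A_i$, satisfying assumptions 1 and 2 with $m,n=O(\varepsilon^{-3/s})$, that have the following property. For every randomized method making at most $c\,\varepsilon^{-\alpha}$ calls, there are infinitely differentiable inner functions satisfying assumption~3 on which the method returns an $\varepsilon$-solution with probability less than $1/2$. This holds even if the oracle returns derivatives of all orders.
\end{theorem}
\begin{proof}
We show that every deterministic method with $N$ calls finds a $\kappa\tau$-solution of the random problem with probability less than $1/2$. Averaging over the random seed then gives the statement for randomized methods.

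By Lemma~\ref{lem:local} we may assume that a call requests at most $3^{d-1}$ signs in each block. Say that a pair $(j,v)$ is \emph{open} once more than $q/32$ different coordinates of $M\omega_{j,v}$ have been requested. At that moment we also reveal the whole message $\omega_{j,v}$, which can only help the method. During $N$ calls, the number of open lines on any one level is at most
\begin{equation}\label{open}
\frac{3^{d-1}Nq^2}{q/32}\le\frac{|V|}2 .
\end{equation}
The event that a given transcript occurs is an intersection of conditions on individual messages. So the messages remain independent given the transcript. By (A4), the first $q/4$ bits of the message of a pair that is not open remain uniform.

Let $J_t$ be the largest $J\le H$ such that $(1,v_1^*),\dots,(J,v_J^*)$ are all open after $t$ calls. Condition on the transcript of these calls, and suppose that $J=J_t<H$. The transcript determines $J$ and $v_{J+1}^*$. It also determines which pairs will be open after the next call. Condition further on all messages except that of the pair $(J+1,v_{J+1}^*)$, which is not open.

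By \eqref{lines}, for $j\ge J+2$ the line $v_j^*$ is the sum of $\omega_{J+1}^*(j)$ and a function of the preceding lines. Hence $v_{J+2}^*,\dots,v_H^*$ are independent and uniform on $V$. By \eqref{open}, the conditional probability that $J_{t+1}-J_t\ge l$ is at most $2^{1-l}$ for each $l\ge1$. Thus $\E J_N\le2N$, and
\[
\Pr(J_N=H)\le\frac{2N}H=\frac14 .
\]
Fix in advance one representation of each point of $Q$ as a convex combination. By Lemma~\ref{lem:sound}, a successful output identifies the true path. When $J_N<H$, this has conditional probability at most $2^{-q/4}$. The total success probability is therefore less than $1/2$.

Finally, $\kappa\tau\asymp\rho^s\asymp k^{-(d+1)s}$. Given $\varepsilon$, take the largest power of two $k$ with $\kappa\tau\ge\varepsilon$. Then $N\asymp k^{d-1}\asymp\varepsilon^{-\alpha}$ and $m\asymp n\asymp k^{3d+1}=O(\varepsilon^{-3/s})$.
\end{proof}

\section{Consequences}\label{sec:cons}

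\subsection{\it Superposition of smooth functions}

Let $s=2$ and $d\ge2$. By Theorems \ref{th:upper} and \ref{th:lower}, the optimal error after $N$ calls is, up to logarithmic factors,
\[
N^{-2(d+1)/(d-1)} .
\]
This is $N^{-6}$ for $d=2$ and $N^{-4}$ for $d=3$. The exponent of the fast gradient method is the limit as $d\to\infty$. An outer function that is $M_1$-Lipschitz in the $\ell_1$-norm, as in \cite{GT}, satisfies assumption~2 after division by $mM_1$. So the upper bound applies to it as well.

\subsection{\it Systems of convex inequalities}

Consider a system $\varphi_i(A_ix)+h_i(x)\le0$, $i=1,\dots,m$, that has a solution in $Q$. Let the $h_i$ be known, continuous and convex, and let $d\ge2$. Applying Theorem~\ref{th:upper} to $f(x,u)=\max_i(u_i+h_i(x))$, we satisfy all the inequalities to within $\varepsilon$ after $O(\varepsilon^{-\alpha}\ln^3(1/\varepsilon))$ calls. No Slater condition is needed, and the bound does not depend on $m$. After a shift by the constant $2\kappa\tau$, the problem of Section~\ref{sec:lower} is such a system, and the proof of Lemma~\ref{lem:sound} applies to it. The exponent is therefore optimal for systems too. For Lipschitz inequalities with $d=2$ it equals $1/3$.

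\subsection{\it Higher derivatives}

Two ways to improve a model are distinguished in \cite{GT}: using higher derivatives, and retaining part of the problem. For problem \eqref{problem} our bounds describe their joint effect. Smoothness of order $s$ divides the exponent by $s$. Access to higher derivatives saves at most a factor $O(\ln^3(1/\varepsilon))$ for $d\ge2$, because Theorem~\ref{th:upper} does not use them and Theorem~\ref{th:lower} allows them.

\subsection{\it Queries at one feasible point}

The methods of \cite{GT} evaluate all inner functions at the same point of $Q$. Under this restriction the bound of Theorem~\ref{th:upper} cannot hold, even for $d=1$. The example below uses an exponentially large $m$.

\begin{theorem}
Let $d\ge1$ and $s\ge1$. Suppose that each call must have the form $t_i=A_ix$ for a single $x\in Q$. Then a randomized method that finds an $\varepsilon$-solution with probability at least $1/2$ for all problems satisfying assumptions 1--3 needs $\Omega(\varepsilon^{-1/s}/\ln(1/\varepsilon))$ calls as $\varepsilon\to0$.
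\end{theorem}
\begin{proof}
Let $Q$ be the set of unit flows $x=(x_a)$ from the root to the leaves of a binary tree of depth $H$, where $a$ runs over the edges. Put $\tau=1/(5H)$, $A_ax=x_ae_1/2$ and $f(x,u)=\max_au_a$. Choose a leaf uniformly at random. For the $H$ edges that branch off the path to this leaf, put $\varphi_a(t)=c_0\max\{2t_1-\tau,0\}^s$. For all other edges put $\varphi_a=0$. Assumption~3 holds for a small $c_0=c_0(s)>0$; if $s=1$, the oracle returns the zero subgradient at the kink.

Here $F_*=0$. A $c_0\tau^s$-solution sends at most $2\tau$ along each branching edge. So it sends at least $3/5$ to the chosen leaf, and thereby identifies this leaf.

For a query $x\in Q$, the edges with $x_a\ge\tau$ form a rooted subtree with at most $5H^2$ edges. The answer is determined by the last vertex of the chosen path in this subtree, together with the next edge of the path if there is one. Hence a query has at most $10H^2+2$ possible answers. A deterministic method with $N$ calls therefore succeeds with probability at most $(10H^2+2)^N2^{-H}$. By averaging, the same bound holds for a randomized method. It remains to take $H\asymp\varepsilon^{-1/s}$.
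\end{proof}

\section{Conclusion}

For fixed $d\ge2$ and $s\ge1$, we have determined the worst-case oracle complexity of problem \eqref{problem} up to a factor $O(\ln^3(1/\varepsilon))$. The optimal exponent is attained by a model whose lower inequality holds after a contraction and whose upper inequality holds on average. The auxiliary problems need only be solved in function value, with accuracy proportional to the current error bound.

The results concern information only. We have not estimated the arithmetic cost of the auxiliary problems, and our constants grow rapidly with $d$. The lower bound is for the class as a whole, so a particular outer function or a small $m$ may admit a faster method. We leave open the removal of the logarithmic gap and the sharp joint dependence on $m$ and $\varepsilon$.

\begin{center}\Large\it Appendix\end{center}

\noindent\textbf{(A1) The center of gravity method} \cite[Theorem~2.1]{Bub}. Let a continuous convex function be given by a first-order oracle on a known convex compact set of dimension at most $d$. If its oscillation on this set is at most $\Gamma$, it can be minimized with accuracy $\delta$ in $O(\ln(2+\Gamma/\delta))$ evaluations. The method is run in the affine hull of the set. In Lemmas \ref{lem:slices} and \ref{lem:weights} we have $\Gamma=O(P^2)$ and $\delta\ge\xi/2$.

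\medskip
\noindent\textbf{(A2) Log-concave measures} \cite[Section~5]{LV}. Let $X$ be a nonconstant affine function of a random vector with a log-concave density, and let $\sigma$ be its standard deviation. Each of the events $X\ge\E X$ and $X\le\E X$ has probability at least $1/e$, and the density of $X$ is at most $1/\sigma$. In particular, $\Pr(X\ge\E X+\sigma/6)\ge1/e-1/6$.

\medskip
\noindent\textbf{(A3) Rounding} (a symmetric form of the shallow-cut ellipsoid method \cite{GLS}). An invertible matrix $T$ with $\frac1{2d}TB\subset S_\sigma\subset TB$ can be found with $O(\ln(2/\Delta))$ evaluations of $D$.

\begin{proof}
A check of the norm and two evaluations either confirm that a point lies in $S_\sigma$ or separate it from $S_\sigma$. Start with the identity matrix and maintain $S_\sigma\subset TB$. If all the points $Te_j/(2\sqrt d)$ lie in $S_\sigma$, then symmetry and convexity give $\frac1{2d}TB\subset S_\sigma$, and we stop. Otherwise separation and symmetry give a unit vector $a$ with $4d\langle a,y\rangle^2\le1$ on $T^{-1}S_\sigma$. This set then lies in the ellipsoid
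\[
\Bigl(1-\frac1{2d}\Bigr)\norm y^2+2\langle a,y\rangle^2\le1 .
\]
Its quadratic form has determinant $(1-\frac1{2d})^{d-1}(3-\frac1{2d})\ge\frac54$. Passing to this ellipsoid multiplies the volume by at most $\sqrt{4/5}$. Since $S_\sigma\supset\frac\Delta8B$, this can happen only $O(\ln(2/\Delta))$ times.
\end{proof}

\noindent\textbf{(A4) A code} (cf.\ \cite{CCG}). Let $q\ge2^{11}$ be a power of two. There is a binary $q\times(q/2)$ matrix $M$ with two properties. First, $M\omega$ and $M\omega'$ differ in more than $q/32$ coordinates whenever $\omega\ne\omega'$. Second, for uniform $\omega$, any fixed set of at most $q/32$ coordinates of $M\omega$ is independent of the first $q/4$ bits of $\omega$.

\begin{proof}
Choose $M$ uniformly at random. At most $2^{0.21q}$ vectors of $\F_2^q$ have weight at most $q/32$. So the first property fails with probability at most $2^{q/2+0.21q-q}$. The second property holds if no nonempty sum of at most $q/32$ rows vanishes in the last $q/4$ columns. Indeed, the chosen coordinates are then uniform for every value of the first $q/4$ bits. This condition fails with probability at most $2^{0.21q-q/4}$. The two probabilities sum to less than $1$.
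\end{proof}

\end{document}
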